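# On the Number of Model Fits Needed for Inference on Strongly Identified Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimation of a linear functional of a regression takes two calls to a learner. When the regression is replaced by a solution of a conditional moment restriction, as in nonparametric instrumental variable (NPIV) analysis, Bennett et al. (2022) obtain $\sqrt n$ inference on strongly identified functionals by solving minimax problems over two function classes jointly. We ask what this costs when the classes are black boxes that can only be optimized one at a time. We work under their rate conditions, with bounded variables, finite classes and weighted-average functionals.

The worst-case cost is $\sqrt n$ fits, up to a factor of order $\sqrt{\log n}$. A budget of $o(\sqrt{n/\log n})$ fits cannot guarantee $\sqrt n$-consistency, even if each fit exactly minimizes an arbitrary, adaptively chosen criterion. A randomized procedure with $\sqrt n$ such fits does guarantee it. This lower bound uses the approximation error that their conditions allow for the debiasing nuisance. With no approximation error, at least of order $n^{1/4}$ fits are still needed when the criteria are sums over observations.

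We also show that least squares fits alone recover their limiting distribution, without convexity of either class. Any budget of larger order than $nr_n$ suffices, where $r_n=o(n^{-1/3})$ measures the complexity of the classes. For classes of polynomial size this matches the lower bound up to a logarithm. For larger classes a gap remains.

## 1 Introduction

Debiased machine learning is attractive because it treats the learner as a black box. Without endogeneity, one fits a regression, fits a Riesz representer, and averages an orthogonal score. Bennett, Kallus, Mao, Newey, Syrgkanis and Uehara (2022) extended the statistical guarantees of this recipe to functions defined by conditional moment restrictions. Their condition on the functional, strong identification, removes the need to bound the ill-posedness of the problem.

Their nuisance estimators, however, minimize over one class a supremum over another. Minimax training is often difficult, and it is natural to hope that a few ordinary fits would give the same guarantee. We show that they cannot, and we determine how many fits are needed.

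**Setup and Main Results.** We observe $n$ independent copies of $W$, which contains variables $S,T$ and scalars $g_1,g_2,V$. Let $Ph=\mathbb E[g_1h(S)\mid T]$, and let $h^\dagger$ be the minimum-norm solution of $Ph=\mathbb E[g_2\mid T]$ in $L_2(S)$. The target is
$$\theta^\star=\mathbb E[Vh^\dagger(S)],$$
with Riesz representer $\alpha=\mathbb E[V\mid S]$. It is *strongly identified* if $\alpha=P^\star P\xi_0$ for some $\xi_0$. Put $q^\dagger=P\xi_0$ and $\psi(W;h,q)=Vh(S)+q(T)(g_2-g_1h(S))$. Then
$$\mathbb E\psi(W;h,q)-\theta^\star=\langle q^\dagger-q,\,P(h-h^\dagger)\rangle. \tag{1}$$

An *instance* consists of a law of $W$, a class $\mathcal H$ of functions of $S$, and a class $\mathcal Q$ of functions of $T$.

**Definition 1 (Model).** For $r\in[n^{-1/2},1]$ and $\delta\in[0,1]$, the model $\mathcal M(r,\delta)$ contains the strongly identified instances such that:

1. $g_1,g_2,V,h^\dagger,\xi_0$ and the members of $\mathcal H$ are bounded by 1, and the members of $\mathcal Q$ by 2.
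2. Each class has at most $e^{nr^2}$ members.
3. Both $h^\dagger$ and $\xi_0$ are within $L_2$ distance $\delta$ of $\mathcal H$.
4. For each $h\in\mathcal H$, both $Ph$ and $P(h-h^\dagger)$ are within distance $\delta$ of $\mathcal Q$.

Up to constants, these are the assumptions of Bennett et al. (2022) for finite classes, whose critical radii are $O(r)$. By their Theorems 4 and 5, the minimax estimators make (1) of order $(r+\delta)(\sqrt r+\delta)$. Their Theorem 6 accordingly assumes
$$r_n=o(n^{-1/3}),\qquad \delta_n=o(n^{-1/4}),\qquad \delta_n\sqrt{r_n}=o(n^{-1/2}). \tag{2}$$
We call $(r_n,\delta_n)$ *admissible* if (2) holds and $nr_n^2\to\infty$.

**Definition 2 (Fit).** To make a *fit*, a procedure selects one of the two classes and a measurable criterion $L:\mathbb R^n\times[0,1]\to(-\infty,\infty]$. Each member $f$ of the class, viewed as its vector of values on the sample, receives a fresh uniform random tag $U_f$. The procedure is given the vector of a member that minimizes $L(f,U_f)$. Ties are broken by a fixed ordering that is part of the instance.

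A fit is *separable* if $L=\sum_i\ell_i(f_i)$ with real-valued $\ell_i$. It is a *least squares fit* if $L=\sum_{i\in I}(y_i-f_i)^2$ for some labels $y_i$ and some subsample $I$.

A *procedure* knows the sample, $r$ and $\delta$. It may randomize and may compute without limit, but it learns about the classes only through fits. The tags allow random tie-breaking and sampling.

The table gives the number of fits for $\sqrt n$-consistency uniformly over $\mathcal M(r_n,\delta_n)$, for admissible sequences with $nr_n^2\ge C\log n$.

| Fits allowed | Necessary | Sufficient |
|---|---|---|
| Arbitrary, worst case over admissible sequences | not $o(\sqrt{n/\log n})$ | $\sqrt n$ |
| Least squares | order $n\delta_n^2+\sqrt{nr_n}$ | $\omega(nr_n)$ |

The least squares estimator also has the influence function of Bennett et al. (2022). Thus joint minimax optimization can be removed from their theory, but only at the price of polynomially many fits.

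**Roadmap.** Section 2 gives examples and Section 3 discusses earlier work. Section 4 states the lower bounds. Section 5 constructs nuisance estimators from least squares fits, and Section 6 turns to the functional. Section 7 lists what remains open. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the population $L_2$ norm and inner product. Our estimators split the sample into halves, with empirical means $\mathbb E_1$ and $\mathbb E_2$. The empirical norm and inner product on the first half are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. A *sign* is a random variable with values in $\{-1,1\}$. Constants $c,C>0$ are universal unless stated otherwise, and may change from line to line.

## 2 Examples

**Example 1 (Exogenous Regression).** Let $S=T$ and $g_1=1$, so that $h^\dagger=\mathbb E[g_2\mid S]$ and $q^\dagger=\xi_0=\mathbb E[V\mid S]$. Regressing $g_2$ and $V$ over $\mathcal H$ makes (1) of order $(r+\delta)^2$. Two fits suffice at every sample size.

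**Example 2 (NPIV and Shadow Variables).** With $g_1=1$, $g_2=Y$, regressors $S$ and instruments $T$, the target is a weighted average of the NPIV regression. All our lower bounds are proved in this example. The missing-data problem with shadow variables is also covered: take $g_1=A$, $g_2=1-A$ and $V=AY$, where $A$ indicates that $Y$ is observed.

**Example 3 (What One Fit Can Do).** Weighted regression and weighted classification are separable fits. A single general fit can also minimize a GMM criterion built from all previously fitted instruments, impose their moments as exact constraints, or draw from a quasi-posterior. A minimax estimator is not a single fit, because its criterion refers to members of the other class that have not been returned.

## 3 Related Literature

The closest algorithmic work is Dikkala et al. (2020). They solve an empirical minimax problem with regression and classification oracles when the test class is convex, and they output an ensemble. Replacing our classes by their convex hulls can raise the critical radius from $r$ to $\sqrt r$, which violates (2). Our analysis retains the complexity of the original classes.

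Bennett et al. (2023) treat more general source conditions, using convex classes and minimax optimization. Li et al. (2024) and Ghassami et al. (2025) avoid minimax optimization by estimating the conditional law of $S$ given $T$, or the whole operator $P$. Definition 1 provides no model for either.

Existing lower bounds in this area concern statistical information. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) study estimation from given pilot fits in exogenous problems. Gu et al. (2026) study optimal debiasing over black-box classes. Graham and Rotnitzky (2026) establish limits on local inference for functionals of inverse problems. We know of no earlier lower bound on the number of fits that inference on such a functional requires.

Oracle lower bounds are classical in boosting and optimization (Freund, 1995; Jaggi, 2013; Hazan and Koren, 2016). Our main construction shares an idea with Freund's: $\sigma^{-2}$ predictors of correlation $\sigma$ are needed to explain a label. The difficulties here are that the target is one number, that the true function belongs to the class, and that the oracle minimizes any criterion exactly. We handle the last two with reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

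Our algorithms combine known optimization ideas: approachability (Blackwell, 1956), online gradient descent (Zinkevich, 2003), variable splitting for nonsmooth problems (Thekumparampil et al., 2020; Asgari and Neely, 2022), and randomized fictitious play (Grigoriadis and Khachiyan, 1995).

## 4 Lower Bounds on the Number of Fits

### 4.1 Arbitrary Criteria

**Theorem 1.** Let $n\ge2$, $nr^2\ge C\log n$ and $1\le k\le n$. For every procedure that makes at most $k$ fits, there is an instance in $\mathcal M(r,\delta)$ on which, with probability at least $1/3$,
$$|\hat\theta-\theta^\star|\ge c\min\{r,\ \delta/\sqrt k\}.$$
In this instance $h^\dagger\in\mathcal H$, and $\mathcal Q$ contains $Ph$ and $P(h-h^\dagger)$ for all $h\in\mathcal H$. Among the approximations in Definition 1, only that of $\xi_0$ is inexact.

For example, take $r=\delta=n^{-a}$ with $1/3<a<1/2$. The minimax estimator is then $\sqrt n$-consistent. Every procedure with a bounded number of fits has worst-case error of order at least $n^{-a}$, which is first order in the nuisance error.

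The construction has a binary instrument $Z$ and about $k$ exogenous covariates, each with correlation about $k^{-1/2}$ with $Z$. The true function has a correlation of the same order. The class contains many noisy copies of each covariate. Until a covariate has been returned, its copies look almost like the true function, and there are enough of them that one will do at least as well on any criterion. Each fit exposes only one covariate. The sign of the target is encoded in the part of $Z$ that the covariates do not explain.

### 4.2 Correctly Specified Classes

Theorem 1 says nothing when $\delta=0$. For separable fits, a polynomial lower bound holds in that case too.

**Theorem 2.** Let $n\ge2$, $nr^2\ge C\log n$ and $1\le k\le n$. For every procedure that makes at most $k$ separable fits, there is an instance in $\mathcal M(r,0)$ on which, with probability at least $1/3$,
$$|\hat\theta-\theta^\star|\ge c\min\{r,\ \sqrt r/k\}.$$

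Hence $\sqrt n$-consistency requires $k\ge c\sqrt{nr}\ge cn^{1/4}$.

Finding the minimax estimator itself is much harder. It is a single member of $\mathcal H$ with projected error $O(r)$, and separable fits may take exponentially long to produce such a member.

**Proposition 1.** Let $n\ge2$ and $nr^2\ge C\log n$. For every procedure that makes at most $e^{cnr^2}$ separable fits, there is an instance in $\mathcal M(r,0)$ on which, with probability at least $0.9$, every returned $h\in\mathcal H$ has $\|P(h-h^\dagger)\|>1/5$.

## 5 Least Squares Estimation of Nuisances

In view of Proposition 1, we estimate $h^\dagger$ by an average of fitted functions. All criteria in this section use only the first half of the sample. Fix $k\ge1$ and set
$$\eta=k^{-1/2},\qquad \rho=\sqrt r+\delta+\eta,\qquad \epsilon=r+\delta+\eta.$$
For a vector $v$, the least squares fit to the labels $-nv_i$ minimizes $\mathbb E_1[vh]$ over $\mathcal H$ to within $1/n$. We call it the *linear step* in direction $v$.

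### 5.1 The Debiasing Nuisance

Start from $\bar q_0=0$. For $t=1,\dots,k$:

1. Let $\xi_t$ be the linear step in direction $g_1\bar q_{t-1}-V$.
2. Let $q_t$ be the least squares fit of $g_1\xi_t$ over $\mathcal Q$, and put $\bar q_t=t^{-1}\sum_{s\le t}q_s$.

Finally, let $\hat q$ be the least squares fit of $\bar q_k$ over $\mathcal Q$.

**Theorem 3.** On $\mathcal M(r,\delta)$, with probability at least $1-e^{-nr^2}$, we have $\|\hat q-q^\dagger\|\le C\rho$.

The final fit matters because it makes $\hat q$ a single member of $\mathcal Q$.

### 5.2 The Primary Nuisance

For an ensemble we prove only a projected error of order $\rho$. Applying Cauchy–Schwarz to (1) would then give $\rho^2$, which is too large. However, (1) involves just one test function, and it is close to a difference of two members of $\mathcal Q$. Against such a difference, the sampling error is linear in $h$, so averaging many functions costs nothing. This suggests the objective
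$$G(y)=\max_{q\in\mathcal Q}\frac{\big|\mathbb E_1[(q-\hat q)(g_2-g_1y)]\big|}{\rho+\|q-\hat q\|_n^2/\rho},\qquad F(y)=G(y)+\lambda\epsilon\|y\|_n^2,$$
for vectors $y$ indexed by the first half of the sample. Here $\lambda\ge1$ is a penalty parameter with $\lambda\epsilon\le1$. The function $F$ is convex, and it is 3-Lipschitz on the unit ball of $\|\cdot\|_n$.

Let $\Pi_a$ be projection onto the ball of radius $a$. Start from $y_1=z_1=0$ and $D_0=0$. For $t=1,\dots,k$:

1. Let $h_t$ be the linear step in direction $z_t+\frac{\epsilon}{k\rho^2}g_1D_{t-1}$.
2. Let $p_t$ be the least squares fit of $g_1h_t-g_2$ over $\mathcal Q$, and put $D_t=D_{t-1}+p_t$.
3. Find $d_t$ with $\|d_t\|_n\le3$ and $F(y)\ge F(y_t)+\langle d_t,y-y_t\rangle_n-\eta$ for all $y$.
4. Put $y_{t+1}=\Pi_1(y_t-\eta(d_t-z_t))$ and $z_{t+1}=\Pi_3(z_t+\eta(h_t-y_t))$.

The estimator is $\hat h=k^{-1}\sum_th_t$.

**Theorem 4.** This algorithm, including step 3, can be run with at most $Ck$ least squares fits. On $\mathcal M(r,\delta)$, with probability at least $1-e^{-nr^2}$,
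$$|\langle q^\dagger-\hat q,P(\hat h-h^\dagger)\rangle|\le C\lambda\rho\epsilon,$$
$$\|P(\hat h-h^\dagger)\|\le C\sqrt\lambda\,\rho,\qquad \|\hat h\|^2\le\|h^\dagger\|^2+C(\lambda^{-1/2}+\epsilon).$$

For $\lambda=1$, the first bound is the product bound of Bennett et al. (2022), with $k^{-1/2}$ added to each factor.

## 6 Debiased Inference on the Functional

### 6.1 Least Squares Fits

Compute $\mathbb E_2\psi(W;\hat h,\hat q)$, repeat with the two halves exchanged, and let $\hat\theta$ be the average of the two values.

**Theorem 5.** Let $(r_n,\delta_n)$ be admissible and let $k_n/(nr_n)\to\infty$. Then $\rho\epsilon=o(n^{-1/2})$. Choose $\lambda\to\infty$ with $\lambda\rho\epsilon=o(n^{-1/2})$. The estimator $\hat\theta$ is $\sqrt n$-consistent uniformly over $\mathcal M(r_n,\delta_n)$. If the law of $W$ is fixed and only the classes vary with $n$, then
$$\sqrt n(\hat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(W_i;h^\dagger,q^\dagger)-\theta^\star\}+o_p(1).$$

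Under (2), one can always choose $k_n=o(n^{2/3})$.

### 6.2 Matching the Lower Bound

General fits allow a more economical procedure. It produces a list of functions, most of which pass the one test that matters, and then limits the influence of the rest.

Compute $\hat q$ as in Section 5.1, and let $A$ be a large universal constant. Put $\mathcal T=\{q\in\mathcal Q:\|q-\hat q\|_n\le A\rho\}$. Say that $h$ *fails* $q$ if
$$\big|\mathbb E_1[(q-\hat q)(g_2-g_1h)]\big|>A^2\rho(r+\delta).$$
Start from $\mathcal V_1=\mathcal H$ and $D_0=0$, and let $J_t(q)$ count how many of $h_1,\dots,h_t$ fail $q$. For $t=1,\dots,k$:

1. Draw $h_t$ uniformly from $\mathcal V_t$. Independently, draw $q'_t\in\mathcal T$ with probability proportional to $2^{J_{t-1}(q)}$.
2. Let $p_t$ be the least squares fit of $g_1h_t-g_2$ over $\mathcal Q$, and put $D_t=D_{t-1}+p_t$.
3. Let $\mathcal V_{t+1}$ contain the $h\in\mathcal V_t$ that do not fail $q'_t$ and satisfy $\mathbb E_1[D_t(g_1h-g_2)]\le2Ak\rho^2$.

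A draw with weights $w(f)$ is one fit, with criterion $-\log(U_f)/w(f)$. Compute $\hat\theta_t=\mathbb E_2\psi(W;h_t,\hat q)$ for each $t$. Clip these numbers to within $2A^3(r+\delta)$ of their median, and let $\tilde\theta$ be the mean of the clipped values. The procedure makes $5k+1$ fits in total.

**Theorem 6.** For each $\zeta\in(0,1)$ there is $C_\zeta$ such that the following holds. If $nr^2\ge C_\zeta$ and $k\ge C_\zeta nr^2$, then on $\mathcal M(r,\delta)$, with probability at least $1-\zeta$,
$$|\tilde\theta-\theta^\star|\le C_\zeta\Big\{n^{-1/2}+(r+\delta)\Big(\sqrt r+\delta+\frac1{\sqrt k}+\frac{nr^2}k\Big)\Big\}.$$

**Corollary 1.**

(a) For every admissible sequence, some procedure with at most $\sqrt n$ fits is $\sqrt n$-consistent uniformly over $\mathcal M(r_n,\delta_n)$.

(b) For every $k_n=o(\sqrt{n/\log n})$ there is an admissible sequence, with $nr_n^2=O(\log n)$, for which no procedure with $k_n$ fits has this property.

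(c) For admissible sequences with $nr_n^2=O(\log n)$, any budget of $\omega(\sqrt{n\log n})$ least squares fits suffices.

## 7 Conclusions and Future Directions

Strong identification makes the statistical theory for functionals of inverse problems resemble the theory for functionals of regressions. The resemblance does not extend to the use of learners as black boxes. Two fits suffice for a regression, whereas about $\sqrt n$ are needed here in the worst case.

Two gaps remain. For least squares fits and classes near the boundary $r_n=n^{-1/3}$, our necessary and sufficient budgets are about $n^{1/3}$ and $n^{2/3}$. When $\delta_n=0$, they are $\sqrt{nr_n}$ and $nr_n$. We also do not know whether polynomially many fits can give an ensemble with projected error $O(r+\delta)$. Our estimators avoid that question by controlling (1) directly.

The lower bounds concern black-box access. They do not exclude faster algorithms that exploit the structure of a particular class.

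## References

Asgari, K. and Neely, M. J. (2022). Projection-free non-smooth convex programming. arXiv preprint.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.

Dikkala, N.,ERR

I need to stop this list and give it correctly; the references continue below.

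Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation* 121.

Ghassami, A., Robins, J. M. and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Giannopoulos, A. and Hartzoulaki, M. (2002). Random spaces generated by vertices of the cube. *Discrete and Computational Geometry* 28.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Grigoriadis, M. D. and Khachiyan, L. G. (1995). A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters* 18.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

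Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Li, Z., Lan, H., Syrgkanis, V., Wang, M. and Uehara, M. (2024). Regularized DeepIV with model selection. arXiv:2403.04236.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis* 23.

Thekumparampil, K. K., Jain, P., Netrapalli, P. and Oh, S. (2020). Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendices

## A Supporting Lemmas

Let $\mathbb P_\mu$ be the law of $n$ independent signs with mean vector $\mu$. Applying Cauchy–Schwarz to the likelihood ratio gives
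$$\mathbb P_{\mu'}(E)^2\le\mathbb P_\mu(E)\exp\sum_i\frac{(\mu_i'-\mu_i)^2}{1-\mu_i^2}. \tag{3}$$
This remains true if an independent tag is appended under both laws.

The first lemma is a reverse hypercontractive inequality of the kind in Mossel et al. (2013).

**Lemma 1.** Let $(x_i,y_i)$ be finitely many independent pairs. Suppose that the conditional law of each $y_i$ given $x_i$ is at least half its marginal law. Then, for all events $E,E'$,
$$\mathbb P(x\in E',\,y\in E)\ge\mathbb P(x\in E')^2\,\mathbb P(y\in E)^2.$$

*Proof.* We show that $\mathbb E[g(x)f(y)]\ge(\mathbb E\sqrt g)^2(\mathbb E\sqrt f)^2$ for bounded $f,g\ge0$. Integrating out one pair at a time reduces this to a single pair.

Normalize $\mathbb Ef=1$. The conditional law of $y$ is the equal mixture of its marginal law and another Markov kernel with the same marginal. Thus $\mathbb E[f\mid x]=(1+w(x)^2)/2$ with $w\ge0$ and $\mathbb Ew^2=1$. Jensen's inequality gives $\mathbb Ew\ge\mathbb E\sqrt f$.

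The inequality $(w-1)^4\ge0$ is equivalent to $2/(1+w^2)\le(5-4w+w^2)/2$. Therefore
$$\mathbb E\frac1{\mathbb E[f\mid x]}\le3-2\mathbb Ew\le(\mathbb Ew)^{-2}\le(\mathbb E\sqrt f)^{-2}.$$
Conclude from $(\mathbb E\sqrt g)^2\le\mathbb E[gf]\;\mathbb E[1/\mathbb E[f\mid x]]$. ∎

The second lemma is related to estimates for random sign polytopes (Giannopoulos and Hartzoulaki, 2002).

**Lemma 2.** Let $u\ge1$ and $\mu^1,\dots,\mu^J\in[-1/3,1/3]^n$. Draw $N\ge3n^2e^{Cu}$ independent vectors from each $\mathbb P_{\mu^s}$. With probability at least $1-e^{-n^2}$, one of these vectors lies in every halfspace $E$ that has $\mathbb P_\mu(E)\ge e^{-u}$ for some $\mu$ in the convex hull of the $\mu^s$.

*Proof.* We first show that such an $E$ has $\mathbb P_{\mu^s}(E)\ge e^{-Cu}$ for some $s$. After flipping coordinates, its trace on the cube is $\{y:v^\top y\ge a\}$ with $v\ge0$. Let $b=\mathbb E_\mu[y\mid E]$. By Jensen's inequality and Hoeffding's lemma,
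$$e^{|b-\mu|^2}\le\mathbb E_\mu\big[e^{(b-\mu)^\top(y-\mu)}\mid E\big]\le e^{u+|b-\mu|^2/2}.$$
Hence $|b-\mu|^2\le2u$, where $|\cdot|$ is the Euclidean norm.

Put $w_i=(b_i-\mu_i)_+/(1-\mu_i)$, and replace it by 1 if it exceeds $1/2$. Then $|w|^2\le18u$. The affine map $\Phi(x)_i=x_i+w_i(1-x_i)$ satisfies $\Phi(\mu)\ge b$. So $\mu'=\Phi(\mu^s)$ satisfies $v^\top\mu'\ge a$ for some $s$.

Under $\mathbb P_{\mu'}$, each coordinate is constant or has mean in $[-1/3,2/3]$. The centered sum $\Sigma=v^\top(y-\mu')$ therefore has $\mathbb E\Sigma^4\le C(\mathbb E\Sigma^2)^2$. By Hölder's inequality, $\mathbb E\Sigma_+=\frac12\mathbb E|\Sigma|\ge c(\mathbb E\Sigma^2)^{1/2}$. Consequently $\mathbb P_{\mu'}(E)\ge\mathbb P(\Sigma\ge0)\ge c$. Now (3) gives $\mathbb P_{\mu^s}(E)\ge c^2e^{-36u}$.

Halfspaces have at most $2^{2n^2}$ traces on the cube. Each relevant trace is missed with probability at most $e^{-3n^2}$, and a union bound finishes the proof. ∎

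The third lemma completes a design to an instance in which the data reveal nothing about the target.

**Lemma 3.** Let $X,Z,B,\nu$ be finitely valued, with $\nu$ independent of the rest. Put $T=(X,Z)$, $S=(X,B,\nu)$ and $Ph=\mathbb E[h\mid T]$. Assume:

- $\mathbb P(B=b\mid T)\ge1/10$ for every $b$.
- $h_0$ and $\xi_0$ are functions of $(X,B)$ bounded by 1.
- $q_0=P\xi_0$ satisfies $|q_0|\le1/10$ and $\mathbb E[q_0\mid X]=0$.

Let $\mathcal H\ni h_0$ be a finite class of functions of $S$ bounded by 1. Then there is a randomly labeled NPIV instance with the following properties.

1. It is strongly identified by $\xi_0$, and $h^\dagger=h_0$. Its class $\mathcal Q$ has at most $2|\mathcal H|$ members and satisfies item 4 of Definition 1 exactly.
2. Its target can be made arbitrarily close to $\langle q_0,Ph_0\rangle$.
3. Outside an event of probability $0.02$, the procedure runs as in the following experiment. It sees $g_2=Ph_0$, a sign $V$, and uninformative labels in place of $S,T$. The class $\mathcal Q$ is $P\mathcal H\cup P(\mathcal H-h_0)$. The sign $V$ is fair and independent of $(T,\nu)$, and each function $f$ of $(X,B)$ satisfies
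$$\mathbb E[f\mid T,\nu,V]=Pf+V\,\mathbb E[q_0Pf\mid X]. \tag{4}$$

*Proof.* Put $\alpha_0=\mathbb E[q_0\mid S]$. Given everything else, let the sign $V$ have mean
$$v=\alpha_0(X,B)\,\frac{p(B\mid X)}{p(B\mid T)},$$
which lies in $[-1,1]$. Bayes' rule gives $\mathbb E[v\mid S]=\alpha_0$. Also
$$\mathbb E[vf\mid T,\nu]=\mathbb E[\alpha_0f\mid X]=\mathbb E[q_0Pf\mid X].$$
Taking $f=1$ shows that $V$ is fair and independent of $(T,\nu)$. Equation (4) follows.

Next we make $h_0$ the unique solution. On an independent event of probability $\omega>0$, replace $T$ by a flagged copy of $S$, and set $g_2=h_0(S)$ and $V=\xi_0(S)$. The new operator $P'$ equals $P$ off this event and the identity on it. It is therefore injective, and $g_2=P'h_0$. Moreover,
$$\mathbb E[V\mid S]=(1-\omega)\alpha_0+\omega\xi_0=P'^\star P'\xi_0.$$
Take $\mathcal Q=P'\mathcal H\cup P'(\mathcal H-h_0)$. As $\omega\to0$, the target tends to $\langle q_0,Ph_0\rangle$. If $\omega\le1/(100n)$, no observation is flagged with probability at least $0.99$.

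Finally, append to each of $S,T$ an independent uniform index in $\{1,\dots,100n^2\}$. Relabel each resulting finite space by a uniformly random bijection, and transport the classes along these bijections. The added indices change neither the minimum-norm solution nor the identities above. With probability at least $0.99$, the sampled indices are distinct on each side. The labels are then uniformly random distinct values, independent of all other sampled variables. ∎

A lower bound on the error probability, averaged over labelings, holds for some fixed labeling. We use this without further comment.

## B Proofs of the Lower Bounds

### Proof of Theorem 1

**The two instances.** Set
$$K=25k,\qquad \sigma=\frac1{6\sqrt K},\qquad \kappa=\frac1{20}\min\{\delta,r/\sigma\},\qquad u=\frac{nr^2}{10},\qquad N=\lceil e^{4u}\rceil.$$
Let $Z$ be a fair sign. Given $Z$, let $X_1,\dots,X_K,B_1,B_2$ be independent signs with
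$$\mathbb E[X_s\mid Z]=3\sigma Z,\qquad \mathbb E[B_1\mid Z]=\sigma Z,\qquad \mathbb E[B_2\mid Z]=Z/2.$$
Let $\nu_{sl}$, for $s\le K$ and $l\le N$, be further independent signs with mean $1/3$. Define
$$\mathcal H=\{0,B_1\}\cup\{X_s\nu_{sl}\},\qquad h_0=B_1,\qquad \xi_0=\pm\kappa\,(2B_2-\mathbb E[Z\mid X]).$$
Put $B_1$ last in the ordering. The two choices of sign give the two instances.

Here $q_0=\pm\kappa(Z-\mathbb E[Z\mid X])$, so Lemma 3 applies. Since $|\xi_0|\le3\kappa\le\delta$, the zero function approximates $\xi_0$. The two classes together have at most $3(KN+2)\le e^{10u}$ members, because $K\le25n$ and $nr^2\ge C\log n$. Both instances thus belong to $\mathcal M(r,\delta)$.

Let $p_\pm$ be the mass functions of $X$ given $Z=\pm1$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{Var}(Z\mid X)=\sum_x\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum_x\sqrt{p_+p_-}\Big)^2=(1-9\sigma^2)^K\ge\frac34.$$
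Since $\langle q_0,Ph_0\rangle=\pm\kappa\sigma\,\mathbb E\operatorname{Var}(Z\mid X)$, the two targets have opposite signs and magnitude at least $\kappa\sigma/2\ge c\min\{r,\delta/\sqrt k\}$.

**A reference run.** Run the procedure in the experiment of Lemma 3, with $B_1$ deleted from $\mathcal H$. This run depends only on the samples of $(Z,V,X,\nu)$, the tags, the labels and the procedure's own randomness. Its law is therefore the same in both instances. We show that, with high probability, restoring $B_1$ changes no answer.

Condition on the samples of $Z$ and $V$, the labels and the procedure's randomness. Call the sample of $(X_s,\nu_{s1},\dots,\nu_{sN})$ *cluster* $s$. The clusters are conditionally independent. Every possible answer in the reference run, from either class, depends on at most one cluster.

Let $\mathbb Q$ be the law $\mathbb P_{\sigma Z}$ with a uniform tag appended. Each tagged vector $X_s\nu_{sl}$ has law $\mathbb Q$.

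**Some copy does well on every criterion.** Fix a sequence of fewer than $k$ class members as hypothetical earlier answers. Let $L$ be the criterion that the procedure would then submit, and suppose it is submitted for $\mathcal H$. It depends on at most $k$ clusters, on which we also condition. Choose $\ell$ such that
$$\mathbb Q(L<\ell)\le e^{-u}\le\mathbb Q(L\le\ell).$$

Consider any other cluster $s$. In each coordinate, the conditional probability of either value of $X_s\nu_{sl}$ given $X_s$ is at least $1/3$. This is at least half its marginal probability. So Lemma 1 applies, with the tag as one more coordinate.

Let $E'$ be the set of vectors $X_s$ given which a tagged copy has $L\le\ell$ with probability at most $e^{-3u}$. Lemma 1 gives $e^{-3u}\mathbb P(E')\ge\mathbb P(E')^2e^{-2u}$, so $\mathbb P(E')\le e^{-u}$. The copies are independent given $X_s$. Hence the probability that none of them has $L\le\ell$ is at most
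$$e^{-u}+\exp(-e^u)\le e^{-u/2}.$$
There are at least $24k$ such clusters, so the probability that they all miss is at most $e^{-12uk}$.

There are at most $ke^{10uk}$ hypothetical sequences. Thus, except with probability $ke^{-2uk}\le e^{-u}$, every fit over $\mathcal H$ in the reference run attains a value at most its own $\ell$.

**The true function rarely does better.** Now condition on the samples of $(Z,V,X,\nu)$ and on the whole reference run. By (4), the coordinates of $B_1$ are independent signs whose means are within $\kappa\sigma$ of $\sigma Z_i$. Since $2n\kappa^2\sigma^2\le u/2$, inequality (3) shows that $B_1$, with its fresh tag, has $L<\ell$ with probability at most $e^{-u/4}$.

The actual and reference runs therefore differ with probability at most
$$0.02+e^{-u}+ke^{-u/4}\le1/6.$$
The reference output is nonpositive with probability at least $1/2$, or nonnegative with probability at least $1/2$. In the first case choose the instance with the positive target, and otherwise choose the other one. ∎

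### Proof of Theorem 2

Let $K=40k$, and let $Z_1,\dots,Z_K$ be independent fair signs. Choose an index $j$ uniformly at random. In Lemma 3 take $Z=Z_j$ and $X=(Z_s)_{s\ne j}$. Thus only the $j$th instrument is excluded from $S$.

Put $u=c_1nr^2$ and $\kappa=c_2\min\{\sqrt r,Kr\}$, with $c_1$ small and $c_2$ much smaller. Given $T$, let $B_1,B_2$ be independent signs with
$$\mathbb E[B_1\mid T]=\frac1{3K}\sum_{s=1}^K(-1)^sZ_s,\qquad \mathbb E[B_2\mid T]=\kappa Z_j.$$
Take $h_0=B_1$ and $\xi_0=B_2$. Let $N=\lceil3n^2e^{Cu}\rceil$ as in Lemma 2, and let $\nu_{sl}$ be independent signs with mean $1/3$, for all $s\le K$ and $l\le N$. Define
$$\mathcal H=\{\pm Z_s\nu_{sl}:s\ne j\}\cup\{B_1,B_2\},$$
with $B_1,B_2$ last in the ordering.

Lemma 3 applies with $q_0=\kappa Z_j$. The target is arbitrarily close to $(-1)^j\kappa/(3K)$.

Enlarge $\mathcal Q$ so that, on unflagged observations, it consists of the functions $\pm Z_s/3$, $\kappa Z_s$ and $g_2$, for all $s$, together with their differences with $g_2$. Order the members by these formulas. Answers from $\mathcal Q$ then do not depend on $j$. Both classes have at most $e^{nr^2}$ members, so the instance is in $\mathcal M(r,0)$.

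For the reference run, use the class $\{\pm Z_s\nu_{sl}\}$ with all $s\le K$ included. This run is independent of $j$. It returns a member with $s=j$ with probability at most $k/K=1/40$.

A separable criterion is affine on sign vectors. So the sign vectors that strictly beat a reference answer form a halfspace $E$ that contains no member of the reference class. Given the sample of $T$, the members $\pm Z_s\nu_{sl}$ have mean vectors $\pm Z_s/3$. The mean vectors of $B_1$ and $B_2$ lie in their convex hull. The proof of Lemma 2 uses independence only among draws with the same mean, so it applies here. Except with probability $e^{-n^2}$, each such $E$ has probability less than $e^{-u}$ under either mean vector.

By (4), conditioning further on $V$ and $\nu$ shifts each coordinate mean by at most $\max\{\kappa/(3K),\kappa^2\}\le c_2r$. By (3), each of $B_1,B_2$ then lies in $E$ with probability at most $e^{-u/4}$.

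The two runs differ with probability at most
$$0.02+1/40+e^{-n^2}+2ke^{-u/4}\le1/6.$$
The reference output fails to have the sign $(-1)^j$ with probability at least $1/2$. The claim follows because $\kappa/K\ge c\min\{r,\sqrt r/k\}$. ∎

### Proof of Proposition 1

In Lemma 3, let $X=(X_1,X_2)$ consist of independent fair signs, and let $Z$ be constant. Let $B$ be a sign with conditional mean $(X_1+X_2)/6$. Take $h_0=B$, $\xi_0=0$ and $\mathcal H=\{0,B\}\cup\{X_s\nu_{sl}\}$, with $B$ last. Choose $u,N,\nu$ as in the previous proof.

Every member other than $B$ has projected error arbitrarily close to $\sqrt2/6>1/5$. Here $V$ is independent of everything else. Compare with the run in which $B$ is deleted. By Lemma 2, $B$ is returned within $k$ fits with probability at most $0.02+e^{-n^2}+ke^{-u}$. This is below $0.1$ for $k\le e^{u/2}$. ∎

## C Proofs for Nuisance Estimation

Choose $h^\circ,\xi^\circ\in\mathcal H$ within $\delta$ of $h^\dagger,\xi_0$ respectively. Since $P$ is a contraction, there is also $q^\circ\in\mathcal Q$ within $2\delta$ of $q^\dagger$.

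By Bernstein's inequality and a union bound, the following holds with probability at least $1-e^{-nr^2}$. For all $h,h'\in\mathcal H$, all $q,q',q''\in\mathcal Q\cup\{0\}$ and all $w\in\{g_2,g_1h,q''\}$,
$$\begin{aligned}|(\mathbb E_1-\mathbb E)[(q-q')w]|&\le Cr(\|q-q'\|+r),\\ |(\mathbb E_1-\mathbb E)[Vh]|+|(\mathbb E_1-\mathbb E)[hh']|&\le Cr.\end{aligned} \tag{5}$$
We work on this event. By linearity, (5) extends to averages of the functions $w$, $h$ and $h'$. It also implies that $\|q-q'\|+r$ and $\|q-q'\|_n+r$ are within constant factors of each other.

Let $w$ be $g_1h$, $g_1h-g_2$, or an average of members of $\mathcal Q$, and put $\bar w=\mathbb E[w\mid T]$. Let $\tilde q$ be the least squares fit of $w$ over $\mathcal Q$. For any $q\in\mathcal Q$, applying (5) to $\mathbb E_1[(\tilde q-q)(\tilde q+q-2w)]\le0$ gives
$$\|\tilde q-\bar w\|^2\le\|q-\bar w\|^2+Cr(\|\tilde q-q\|+r).$$
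Therefore
$$\|\tilde q-\bar w\|\le C\Big(\min_{q\in\mathcal Q}\|q-\bar w\|+r\Big). \tag{6}$$

### Proof of Theorem 3

Put $e_t=\bar q_t-q^\dagger$. Strong identification gives $\mathbb E[(g_1\bar q_{t-1}-V)\xi]=\langle e_{t-1},P\xi\rangle$ for every $\xi$. The linear step and (5) thus imply
$$\langle e_{t-1},P\xi_t-P\xi^\circ\rangle\le Cr.$$
By (6), $\|q_t-P\xi_t\|\le C(r+\delta)$. Hence
$$2\langle e_{t-1},q_t-q^\dagger\rangle\le Cr+C(r+\delta)\|e_{t-1}\|\le\tfrac12\|e_{t-1}\|^2+b,\qquad b=C(r+\delta^2).$$
Expanding the square of $te_t=(t-1)e_{t-1}+q_t-q^\dagger$ gives
$$t^2\|e_t\|^2\le(t-1)(t-\tfrac12)\|e_{t-1}\|^2+(t-1)b+9.$$
By induction, $\|e_t\|^2\le b+18/t$. Apply (6) with $w=\bar q_k$, comparing with $q^\circ$. ∎

### Proof of Theorem 4

**Number of fits.** The denominator in $G$ is at least $2\|q-\hat q\|_n$. So $G$ is $\frac12$-Lipschitz, and it is at most 1 on the unit ball.

For $a>0$, we have $G(y)>a$ exactly when, for one choice of sign,
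$$\max_{q\in\mathcal Q}\Big\{\pm\mathbb E_1[(q-\hat q)(g_2-g_1y)]-\frac a\rho\|q-\hat q\|_n^2\Big\}>a\rho.$$
The maximizer is the least squares fit to the labels $\hat q\pm\rho(g_2-g_1y)/(2a)$.

Find the largest positive multiple of $\eta$ that $G(y_t)$ exceeds. Its maximizer gives an affine minorant of $G$ that is within $\eta$ of $G$ at $y_t$. If there is no such multiple, use the minorant zero. Adding $2\lambda\epsilon y_t$ to the gradient of the minorant gives $d_t$.

The first search takes $O(\sqrt k)$ fits. Each later search takes $O(1)$ fits, because $|G(y_{t+1})-G(y_t)|\le3\eta$.

**A regret inequality.** Projected steps $x_{t+1}=\Pi(x_t-\eta v_t)$ on a closed convex set satisfy
$$\sum_t\langle v_t,x_t-x\rangle_n\le\frac{\|x_1-x\|_n^2}{2\eta}+\frac\eta2\sum_t\|v_t\|_n^2$$
for every $x$ in the set (Zinkevich, 2003). So, for $\tau\le k$ and $\|z\|_n\le3$,
$$\sum_{t\le\tau}\langle d_t-z_t,y_t-h^\circ\rangle_n\le Ck\eta,\qquad \sum_{t\le\tau}\langle z-z_t,h_t-y_t\rangle_n\le Ck\eta.$$
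Add to these the optimality inequalities of the linear steps against $h^\circ$. All terms containing $z_t$ cancel. Maximize over $z$, and use that $F$ is convex and 3-Lipschitz. With $\bar h_\tau=\tau^{-1}\sum_{t\le\tau}h_t$, this gives
$$\tau\{F(\bar h_\tau)-F(h^\circ)\}+\frac\epsilon{k\rho^2}\sum_{t\le\tau}\mathbb E_1[g_1D_{t-1}(h_t-h^\circ)]\le Ck\epsilon. \tag{7}$$

Let $M=\max_{t\le k}\|D_t\|/(k\rho)$. By (6), $\|p_t-P(h_t-h^\circ)\|\le C(r+\delta)$. Together with (5), this gives
$$\mathbb E_1[g_1D_{t-1}(h_t-h^\circ)]\ge\langle D_{t-1},p_t\rangle-Ck\rho^2(1+M).$$
Also $\sum_{t\le\tau}\langle D_{t-1},p_t\rangle\ge\frac12\|D_\tau\|^2-2k$, and $k\rho^2\ge1$. Substituting in (7),
$$\frac\tau k\{F(\bar h_\tau)-F(h^\circ)\}+\frac\epsilon2\,\frac{\|D_\tau\|^2}{k^2\rho^2}\le C\epsilon(1+M). \tag{8}$$

**Consequences.** By (5), $G(h^\circ)\le C(r+\delta)$, so $F(h^\circ)\le C\lambda\epsilon$. Since $F\ge0$, maximizing (8) over $\tau$ gives $M^2\le C(\lambda+M)$. Thus $M\le C\sqrt\lambda$, and
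$$\|P(\hat h-h^\dagger)\|\le\|D_k\|/k+C(r+\delta)\le C\sqrt\lambda\,\rho.$$

At $\tau=k$, inequality (8) gives $F(\hat h)\le F(h^\circ)+C\sqrt\lambda\,\epsilon$. Hence $G(\hat h)\le C\lambda\epsilon$ and $\|\hat h\|_n^2\le\|h^\circ\|_n^2+C/\sqrt\lambda$. The latter and (5) give the asserted bound on $\|\hat h\|^2$.

Finally, write $q^\dagger-\hat q=(q^\circ-\hat q)+(q^\dagger-q^\circ)$. By Theorem 3, the first part has population and empirical norm at most $C\rho$. By (5), its contribution to (1) is at most $C\rho G(\hat h)+Cr\rho$ in absolute value. The second part contributes at most $2\delta\|P(\hat h-h^\dagger)\|$. Both are at most $C\lambda\rho\epsilon$. ∎

## D Proofs for Debiased Inference

### Proof of Theorem 5

Condition (2) gives $(r+\delta)(\sqrt r+\delta)=o(n^{-1/2})$. Since $k/(nr)\to\infty$ and $nr\ge\sqrt n$, we have $\eta\sqrt r=o(n^{-1/2})$ and $\eta=o(n^{-1/4})$. Thus $\rho\epsilon=o(n^{-1/2})$. Also $\lambda\epsilon\to0$, because $\rho\ge n^{-1/4}$.

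Given the first half of the sample, $\psi(W;\hat h,\hat q)$ is a fixed bounded function. By (1) and Theorem 4, its bias is $o_p(n^{-1/2})$ uniformly over the model. Chebyshev's inequality gives uniform $\sqrt n$-consistency.

Now fix the law of $W$. The minimum-norm solution $h^\dagger$ lies in the closure of the range of $P^\star$. Since $\hat h$ is bounded and $\|P(\hat h-h^\dagger)\|=o_p(1)$, it follows that $\langle h^\dagger,\hat h-h^\dagger\rangle=o_p(1)$. By Theorem 4,
$$0\le\|\hat h-h^\dagger\|^2=\|\hat h\|^2-\|h^\dagger\|^2-2\langle h^\dagger,\hat h-h^\dagger\rangle\le o_p(1).$$
Together with Theorem 3, this shows that $\psi(\cdot\,;\hat h,\hat q)$ converges to $\psi(\cdot\,;h^\dagger,q^\dagger)$ in $L_2$, in probability. Apply Chebyshev's inequality conditionally to their difference on each half. ∎

### Proof of Theorem 6

**The sets $\mathcal V_t$ are never empty.** Work on the event (5). For large $A$, we have $q^\circ\in\mathcal T$, and $h^\circ$ fails no member of $\mathcal T$.

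We claim that $\|D_t\|\le Ak\rho$ and $h^\circ\in\mathcal V_{t+1}$ for all $t\le k$. Suppose the bound on $D_s$ holds for all $s\le t$. Then
$$\mathbb E_1[D_t(g_1h^\circ-g_2)]\le Ak\rho\delta+Ckr\le2Ak\rho^2,$$
so $h^\circ$ survives round $t$. The constraint on $h_{t+1}$, together with (5) and (6), gives $\langle D_t,p_{t+1}\rangle\le CAk\rho^2$, with $C$ independent of $A$. Summing over rounds,
$$\|D_{t+1}\|^2\le4k+2CAk^2\rho^2\le A^2k^2\rho^2$$
for large $A$. This proves the claim.

In particular, $\bar h=k^{-1}\sum_th_t$ satisfies $\|P(\bar h-h^\dagger)\|\le C\rho$. From now on $C$ may depend on $A$.

**Few functions fail $q^\circ$.** Condition on the sample and on the first $t-1$ rounds. Let $f_t$ be the conditional probability that $h_t$ fails $q_t'$, and put $\Lambda_t=\sum_{q\in\mathcal T}2^{J_t(q)}$. The two draws are independent, so $\log(1+x)\le x$ gives the conditional bounds
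$$\mathbb E\log\frac{|\mathcal V_{t+1}|}{|\mathcal V_t|}\le-f_t,\qquad \mathbb E\log\frac{\Lambda_t}{\Lambda_{t-1}}\le f_t.$$
Adding these and summing over $t$,
$$(\log2)\,\mathbb EJ_k(q^\circ)\le\log|\mathcal H|+\log|\mathcal Q|\le2nr^2.$$
By Markov's inequality, $J_k(q^\circ)\le Cnr^2/\zeta<k/2$ with probability at least $1-\zeta/4$.

**Clipping.** By (1), we can write $\hat\theta_t-\theta^\star=a_t+b_t+e_t$, where
$$a_t=\langle q^\circ-\hat q,P(h_t-h^\dagger)\rangle,\qquad b_t=\langle q^\dagger-q^\circ,P(h_t-h^\dagger)\rangle,$$
and $e_t=(\mathbb E_2-\mathbb E)\psi(W;h_t,\hat q)$. Let bars denote averages over $t$. The three terms are bounded as follows.

- If $h_t$ does not fail $q^\circ$, then (5) gives $|a_t|\le2A^2\rho(r+\delta)$.
- Always $|b_t|\le4\delta$. Also $|\bar b|\le2\delta\|P(\bar h-h^\dagger)\|\le C\delta\rho$.
- By Hoeffding's inequality and a union bound over $\mathcal H$, $\max_t|e_t|\le Ar$ with probability at least $1-e^{-nr^2}$. By Chebyshev's inequality, $|\bar e|\le C_\zeta n^{-1/2}$ with probability at least $1-\zeta/4$.

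Since $\rho\le3$ and $A$ is large, every $h_t$ that does not fail $q^\circ$ has $|\hat\theta_t-\theta^\star|\le A^3(r+\delta)$. These indices form a strict majority. So the median obeys the same bound, and their values are not clipped. Every other value, once clipped, is within $3A^3(r+\delta)$ of $\theta^\star$. Therefore
$$|\tilde\theta-\theta^\star|\le|\bar b|+|\bar e|+C\rho(r+\delta)+C(r+\delta)\frac{J_k(q^\circ)}k,$$
which gives the stated bound. ∎

### Proof of Corollary 1

For (a), apply Theorem 6 with $k=\lfloor(\sqrt n-1)/5\rfloor$. By (2), $nr^2=o(k)$. The terms $(r+\delta)(\sqrt r+\delta+k^{-1/2})$ are $o(n^{-1/2})$. So are $\sqrt n\,r^3$ and $\sqrt n\,r^2\delta=(\sqrt n\,r^{3/2})(\delta\sqrt r)$.

For (b), we may assume $k_n\ge1$. Take $nr_n^2=C\log n$, and let $\delta_n^2$ be the geometric mean of $k_n/n$ and $(n\log n)^{-1/2}$. This sequence is admissible. Both $\sqrt n\,r_n$ and $\delta_n\sqrt{n/k_n}$ diverge, so Theorem 1 rules out uniform $\sqrt n$-consistency.

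Part (c) follows from Theorem 5, since $nr_n=O(\sqrt{n\log n})$. ∎
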